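# Sharp trade-off bounds in the Lagrange multiplier rule for Benson proper efficiency in real linear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Lagrange multiplier keeps a Benson proper efficient element of a set-valued optimization problem properly efficient for the Lagrangian, but it may enlarge the trade-offs at that element arbitrarily. We study how small this loss can be made. The spaces carry no topology, and the ordering cone $C$ is pointed, vectorially closed and of finite dimension $p$. The data are relatively solid generalized cone-subconvexlike and satisfy a Slater-type condition. With $n$ constraints, every loss factor greater than an explicit constant $\kappa_n(C)\le\min\{n+1,p\}$ is achieved by a multiplier of rank at most one. For each such $C$, no factor below $\kappa_n(C)$ can be guaranteed for $n$ inequality constraints, even by positive operators of arbitrary rank. If the constraint cone has finite dimension $m$, multipliers of higher rank achieve the factor $2\sqrt{(m+1)p}$ for any number of equality constraints. The order $\sqrt p$ is optimal for fixed $m$. A sharp scalarization theorem and consequences for saddle points and duality are also given.

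**Keywords:** set-valued maps, Benson proper efficiency, vector closure, trade-off bounds, operator Lagrange multipliers

**MSC:** 90C29, 90C46, 90C48, 52A35

## 1 Introduction

Proper efficiency excludes solutions at which a gain in one criterion can be bought at a negligible loss in the others. Geoffrion [1] expressed this by a bound on trade-offs, and Hartley [2] and Benson [3] extended the idea to general ordering cones. For set-valued maps, Benson proper efficiency was characterized by scalarization and Lagrange multipliers in topological spaces [4, 5]. Corresponding theories in real linear spaces were developed in [6–8].

Liang and Wan [9] obtained such characterizations for relatively solid generalized cone-subconvexlike maps. Their multiplier rule [9, Theorem 5.1] gives a positive operator $T$ for which a Benson proper efficient element of the constrained problem is Benson proper efficient for $F+T\circ G$. Later work examined the solidness assumptions on the cones [10], developed vector optimization for relatively solid cones [11], and replaced operators by convex processes [12].

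The rule in [9] says that the trade-offs of the Lagrangian are finite. It does not compare them with those of the original problem, and a valid multiplier can make them arbitrarily large (Example 5.1). Trade-off bounds have been studied for their own sake [13, 14], and Geoffrion [1] bounded them in terms of the weights of a weighted sum. We know of no earlier determination of the loss that an operator multiplier must incur.

In this paper we strengthen the rule of [9] to a quantitative one. We assume its joint subconvexlikeness hypothesis and a consequence of its two constraint qualifications. As in [9], the ordering cone $C$ is pointed and vectorially closed. It has finite dimension $p$, which the hypotheses of [9] also force.

- For $n$ constraints, every loss factor above a constant $\kappa_n(C)$ is achieved. For $n$ inequality constraints, no smaller factor than $\kappa_n(C)$ works for all problems and all reference directions. The constant is $\min\{n+1,p\}$ for polyhedral cones and $\min\{n+1,r\}$ for positive semidefinite $r\times r$ matrices.
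- When the constraint cone has finite dimension $m$, the factor $2\sqrt{(m+1)p}$ is achieved, and its order in $p$ is optimal for fixed $m$. Multipliers of rank one, such as the one constructed in [9], can lose the full factor $p$ even when $m=0$.

Several ideas are borrowed. Our use of Helly's theorem follows a classical proof of the Minkowski–Radon asymmetry bound [15]. The constant $\kappa_n(C)$ is a variant of the information storability of Matsumoto and Kimura [16]. The square-root bound uses an exchange lemma from optimal design [17, 18].

Section 2 collects the tools, and Section 3 introduces trade-off margins and the constants $\kappa_n(C)$. Section 4 treats scalarization. The multiplier rules and their sharpness are proved in Sections 5 and 6, and Section 7 applies them to saddle points and duality.

## 2 Preliminaries

Let $X,Y,Z$ be real linear spaces, and let $Y^*,Z^*$ be the algebraic duals of $Y,Z$. For $B\subset Y$ put $\operatorname{cone}(B)=\{tb: t\ge0,\ b\in B\}$. For a convex cone $C\subset Y$, let $C^+$ be the set of linear functionals that are nonnegative on $C$. Let $C^{+i}$ be the set of those that are positive on $C\setminus\{0\}$.

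**Definition 2.1.** The relative algebraic interior $\operatorname{icr}(B)$ consists of the points $b\in B$ such that, for each $v\in\operatorname{aff}(B)-b$, we have $b+tv\in B$ for all small $t>0$. The set $B$ is *relatively solid* if $\operatorname{icr}(B)\ne\emptyset$, and *solid* if in addition $\operatorname{aff}(B)=Y$. The *vector closure* of $B$ is
$$\operatorname{vcl}(B)=\{y\in Y:\ \exists v\in Y,\ \exists t_k\to0^+,\ y+t_kv\in B\text{ for all }k\}.$$
The set $B$ is *v-closed* if $B=\operatorname{vcl}(B)$.

The theorems of [9] that we strengthen assume that $C^+$ is solid. This has the following consequence (compare [10]).

**Lemma 2.1.** *If $C^+$ is solid, then $\operatorname{span}(C)$ is finite dimensional.*

*Proof.* Let $\varphi\in\operatorname{icr}(C^+)$, and suppose that $c_1,c_2,\dots\in C$ are linearly independent. Choose $\xi\in Y^*$ with $\xi(c_k)=-k(\varphi(c_k)+1)$. Then $\varphi+t\xi\notin C^+$ for every $t>0$, a contradiction. ∎

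From now on, $C\ne\{0\}$ is a pointed, v-closed convex cone in $Y$, and
$$Y_0=\operatorname{span}(C),\qquad p=\dim Y_0<\infty .$$
In the Euclidean topology of $Y_0$, the cone $C$ is closed, has a compact base, and has interior $\operatorname{icr}(C)$. In particular, $C^{+i}\neq\emptyset$. For $u\in\operatorname{icr}(C)$ and $c\in C$ put
$$\|c\|_u=\min\{t\ge0: tu-c\in C\}=\max\{\varphi(c):\varphi\in C^+,\ \varphi(u)=1\}.\tag{2.1}$$
The constraint cone $D\subset Z$ is a relatively solid convex cone, possibly $\{0\}$.

**Definition 2.2.** [7, 9] A point $\bar y\in B$ is *Benson proper minimal*, written $\bar y\in\operatorname{PMin}(B,C)$, if
$$\operatorname{vcl}(\operatorname{cone}(B-\bar y+C))\cap(-C)=\{0\}.$$
We put $\operatorname{PMax}(B,C)=\operatorname{PMin}(B,-C)$.

The next lemma is the basic separation theorem [19, §4], applied in $\operatorname{span}(Q)$ and followed by a linear extension.

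**Lemma 2.2.** *Let $Q$ be convex with $tQ=Q$ for all $t>0$. If $u\in\operatorname{icr}(Q)$ and $v\in\operatorname{span}(Q)\setminus Q$, there is a linear functional $f$ with $f\ge0$ on $Q$, $f(u)>0$ and $f(v)\le0$.*

**Lemma 2.3.** [15] (Helly's theorem) *Consider a family of convex sets in an affine space of dimension at most $n$. Suppose that the family is finite or consists of compact sets. If any $n+1$ members, not necessarily distinct, have a common point, then all members do.*

The last lemma is the exchange argument of [17]; see also [18, Lemma 3.4]. We recall its proof.

**Lemma 2.4.** *Let the finite set $V$ span $\mathbb R^d$, and let $N\ge d$. There are $v_1,\dots,v_N\in V$, with repetitions allowed, such that every $v\in V$ has a representation*
$$v=\sum_l\alpha_lv_l,\qquad \sum_l\alpha_l^2\le\frac d{N-d+1}.$$

*Proof.* Choose the $v_l$ to maximize $\det R$, where $R=\sum_lv_lv_l^\top$. Put $\alpha_l=v_l^\top R^{-1}v$, $\tau=v^\top R^{-1}v$ and $\tau_l=v_l^\top R^{-1}v_l$. Then $\sum\alpha_lv_l=v$, $\sum\alpha_l^2=\tau$ and $\sum\tau_l=d$. Replacing $v_l$ by $v$ multiplies the determinant by $(1-\tau_l)(1+\tau)+\alpha_l^2$, so this number is at most $1$. Summing over $l$ gives $(N-d)(1+\tau)+\tau\le N$, which is the stated bound. ∎

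## 3 Trade-off margins

Fix a reference direction $e\in\operatorname{icr}(C)$ and a point $\bar y\in Y$.

**Definition 3.1.** For $B\subset Y$ let $K(B)=\operatorname{vcl}(\operatorname{cone}(B-\bar y+C))$. The *trade-off margin* of $B$ at $\bar y$ is
$$\sigma_B(c)=\inf\{t\ge0: te-c\in K(B)\},\qquad c\in C.$$

This is a Gerstewitz-type functional [21]. It measures the least loss along $e$ that must accompany the gain $c$, so a small margin means a large trade-off.

**Lemma 3.1.** *(i) If $\varphi\in C^+$, $\varphi(e)=1$ and $\varphi(y)\ge\varphi(\bar y)$ for all $y\in B$, then $\varphi\le\sigma_B$ on $C$.*

*(ii) If $\bar y\in B$ and $\sigma_B>0$ on $C\setminus\{0\}$, then $\bar y\in\operatorname{PMin}(B,C)$.*

*Proof.* In (i), $\varphi$ is nonnegative on $\operatorname{cone}(B-\bar y+C)$ and hence on $K(B)$. For (ii), note that $-c\in K(B)$ implies $\sigma_B(c)=0$. ∎

**Example 3.1.** Let $Y=\mathbb R^p$, $C=\mathbb R^p_+$, $e=(1,\dots,1)$ and $\bar y\in B$. Geoffrion's trade-off constant for the $j$th criterion is the least $M_j\in[0,\infty]$ bounding the ratios
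$$\frac{\bar y_j-y_j}{\max_i(y_i-\bar y_i)^+},\qquad y\in B,\ y_j<\bar y_j.$$
Let $e_j$ be the $j$th unit vector. For $0<t<1$, the vector $te-e_j$ lies in $\operatorname{cone}(B-\bar y+C)$ exactly when one of these ratios is at least $(1-t)/t$. Since $e$ is an interior point of $C$, taking the vector closure does not change the infimum of such $t$. Hence
$$\sigma_B(e_j)=\frac1{1+M_j}.$$

**Definition 3.2.** For $n=0,1,2,\dots$ put
$$\kappa_n(C)=\sup\Big\{\sum_{i=0}^n\|c_i\|_u:\ c_0,\dots,c_n\in C,\ u=\sum_{i=0}^nc_i\in\operatorname{icr}(C)\Big\},$$
and let $\kappa_\infty(C)=\sup_n\kappa_n(C)$.

These constants do not depend on $e$. They are nondecreasing in $n$, and $1\le\kappa_n(C)\le n+1$.

**Lemma 3.2.** *Let $\Phi\subset Y_0^*$ be a nonempty compact convex set of functionals that are nonnegative on $C$ and equal to $1$ at $e$. Put $h(c)=\max_{\varphi\in\Phi}\varphi(c)$.*

*(i) Let $E$ be an affine space of dimension at most $n<\infty$, and let $\Omega\subset Y_0^*\times E$ be a compact convex set with first projection $\Phi$. There is $\xi\in E$ such that, for each $c\in C$, some $(\varphi,\xi)\in\Omega$ satisfies $h(c)\le\kappa_n(C)\varphi(c)$.*

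*(ii) There is $\varphi\in\Phi$ with $h\le\kappa_{p-1}(C)\varphi$ on $C$.*

*Proof.* (i) Write $\kappa=\kappa_n(C)$. We first show that for any $c_0,\dots,c_n\in C$, a single $\varphi\in\Phi$ satisfies $h(c_i)\le\kappa\varphi(c_i)$ for all $i$. After discarding the $c_i$ with $h(c_i)=0$ and scaling the others, we may assume that $h(c_i)=1$.

Let $\gamma_i\ge0$ with $\sum\gamma_i=1$, and put $u=\sum\gamma_ic_i$. For $\delta>0$, decompose $u_\delta=u+\delta e\in\operatorname{icr}(C)$ into $c_0'=\gamma_0c_0+\delta e$ and $c_i'=\gamma_ic_i$ for $i\ge1$. Since $h$ is monotone and positively homogeneous,
$$\gamma_i\le h(c_i')\le\|c_i'\|_{u_\delta}\,h(u_\delta).$$
Summing gives $1\le\kappa(h(u)+\delta)$, and so $h(u)\ge1/\kappa$. This holds for all weights $\gamma$. By the minimax theorem [20, Corollary 37.3.2], some $\varphi\in\Phi$ satisfies $\varphi(c_i)\ge1/\kappa$ for all $i$.

It follows that any $n+1$ of the compact convex sets
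$$E_c=\{\xi\in E:\ (\varphi,\xi)\in\Omega\text{ and }h(c)\le\kappa\varphi(c)\text{ for some }\varphi\},\qquad c\in C,$$
have a common point. Lemma 2.3 gives (i).

(ii) Apply (i) with $E=\{\varphi\in Y_0^*:\varphi(e)=1\}$ and $\Omega=\{(\varphi,\varphi):\varphi\in\Phi\}$. ∎

**Proposition 3.1.** *We have $\kappa_\infty(C)=\kappa_{p-1}(C)$, and hence $\kappa_n(C)\le\min\{n+1,p\}$. Moreover, $\kappa_n(C)=\min\{n+1,r\}$ in each of the following cases:*

*(i) $C$ is polyhedral and $r=p$;*

*(ii) $C$ is the cone of positive semidefinite symmetric $r\times r$ matrices;*

*(iii) $C=\{(t,x)\in\mathbb R\times\mathbb R^{p-1}:t\ge|x|\}$ is a Lorentz cone, $p\ge2$, and $r=2$.*

*Proof.* Given $u\in\operatorname{icr}(C)$, apply Lemma 3.2(ii) with $e=u$ to the set of all normalized nonnegative functionals. By (2.1), we obtain $\varphi$ with $\varphi(u)=1$ and $\|c\|_u\le\kappa_{p-1}(C)\varphi(c)$ on $C$. Summing over any decomposition of $u$ proves the first assertion, and with it the upper bound in (i).

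In (ii) and (iii), the linear automorphisms of $C$ act transitively on its interior. In (ii) we may therefore take $u=I$, and then $\|c\|_u\le\operatorname{tr}c$. In (iii) we may take $u=(1,0)$, and then $\|(t,x)\|_u\le2t$. Summing gives $\kappa_n(C)\le r$ in both cases.

For the lower bounds, put $k=\min\{n+1,r\}$. In each case there is a chain of exposed faces $\{0\}=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_k=C$. Choose $u_i\in C_i\setminus C_{i-1}$ with $u_k\in\operatorname{icr}(C)$, and choose $\varphi_i\in C^+$ with $C\cap\ker\varphi_i=C_{i-1}$. For $u=\sum_{i=1}^k\delta^iu_i$ we have
$$\|\delta^iu_i\|_u\ge\frac{\delta^i\varphi_i(u_i)}{\varphi_i(u)}\longrightarrow1\qquad(\delta\to0^+).$$
Thus $\kappa_n(C)\ge k$. ∎

**Remark 3.1.** For fixed $u$, the supremum of $\sum\|c_i\|_u$ over all finite decompositions of $u$ is the information storability of [16]. By [16, Theorem 1], it equals one plus the Minkowski asymmetry of the corresponding base of the dual cone. The dual formula in [16] allows the dominating functional to lie outside the given set $\Phi$. For our purposes it must lie in $\Phi$, and this is why we also take the supremum over $u$.

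## 4 Scalarization

Let $A\subset X$, and let $F:A\rightrightarrows Y$ and $G:A\rightrightarrows Z$ have nonempty values. Consider
$$\text{(CVP)}\qquad\operatorname{Min}F(x)\quad\text{s.t. }x\in S=\{x\in A:G(x)\cap(-D)\ne\emptyset\}.$$
Fix $\bar x\in S$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is a *Benson proper efficient element* if $\bar y\in\operatorname{PMin}(F(S),C)$. We write $\sigma=\sigma_{F(S)}$ and $(F-\bar y,G)(x)=(F(x)-\bar y)\times G(x)$. Our hypotheses are the following.

**(H1)** The set $Q=\operatorname{cone}((F-\bar y,G)(A))+\operatorname{icr}(C)\times\operatorname{icr}(D)$ is convex and relatively solid.

**(H2)** The set $Z_0=\operatorname{cone}(G(A))+\operatorname{icr}(D)$ is a linear subspace.

The set $Z_0$ is the projection of $Q$ to $Z$, and under (H2) it contains $G(A)$ and $D$. We call $n=\dim Z_0\le\dim Z$ the number of constraints, with $n=\infty$ allowed. Taking $Z=\{0\}$ gives the unconstrained problem.

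**Remark 4.1.** Condition (H1) says that $(F-\bar y,G)$ is relatively solid generalized $C\times D$-subconvexlike. It is hypothesis (ii) of [9, Theorem 5.1]. Hypotheses (iii) and (iv) of that theorem give a point $z\in G(A)\cap(-\operatorname{icr}(D))$ and the inclusion $\operatorname{icr}(D)\subset\operatorname{icr}(Z_0)$. Then $z=2z+(-z)\in Z_0$ and $-z\in\operatorname{icr}(Z_0)$, so $0\in\operatorname{icr}(Z_0)$. Since $Z_0$ is invariant under positive scalars, (H2) follows. The additional subconvexlikeness of $F-\bar y$ on $S$ assumed in [9] is not needed here.

Define the convex set
$$W=\{(\varphi,\psi)\in C^+\times D^+:\ \varphi(e)=1,\ \varphi(y)+\psi(z)\ge0\text{ for all }(y,z)\in(F-\bar y,G)(A)\}.$$

**Lemma 4.1.** *Assume (H1) and (H2), and let $(\bar x,\bar y)$ be a Benson proper efficient element of* (CVP)*. Then*
$$\sigma(c)=\sup_{(\varphi,\psi)\in W}\varphi(c)>0,\qquad c\in C\setminus\{0\}.$$
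*For each $\theta>1$ there is a finite set $W_0\subset W$ such that*
$$\sigma(c)\le\theta\max_{(\varphi,\psi)\in W_0}\varphi(c),\qquad c\in C.\tag{4.1}$$

*Proof.* The convex set $Q$ is invariant under positive scalars, so $\operatorname{icr}(Q)+Q\subset\operatorname{icr}(Q)$. Take $(u_0,z_0)\in\operatorname{icr}(Q)$. By (H2), some $(u_1,-z_0)$ lies in $Q$. Adding these points gives $(u,0)\in\operatorname{icr}(Q)$. Also, $Q+C\times\{0\}\subset Q$, so $Y_0\times\{0\}\subset\operatorname{span}(Q)$.

We claim that
$$y\in Y_0\ \text{ and }\ \varphi(y)\ge0\text{ for all }(\varphi,\psi)\in W\quad\Longrightarrow\quad y\in K(F(S)).\tag{4.2}$$
Let $y$ satisfy the premise, and let $\varepsilon>0$. Suppose that $(y+\varepsilon u,0)\notin Q$. Lemma 2.2 gives a functional $(\varphi,\psi)\ge0$ on $Q$ with $\varphi(u)>0$ and $\varphi(y+\varepsilon u)\le0$. Hence $\varphi(y)<0$.

Fix $d_0\in\operatorname{icr}(D)$. Adding $t(e,d_0)$, $t>0$, moves every point of $C\times D$ or of $(F-\bar y,G)(A)$ into $Q$. So $(\varphi,\psi)$ is nonnegative on both sets. Since $\varphi\in C^+$ does not vanish on $Y_0$, we have $\varphi(e)>0$. A positive multiple of $(\varphi,\psi)$ therefore belongs to $W$, contrary to the premise.

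Thus $(y+\varepsilon u,0)=s(y'-\bar y,z')+(c,d)$ for some $s\ge0$, $x\in A$, $y'\in F(x)$, $z'\in G(x)$, $c\in C$ and $d\in D$. If $s>0$, then $z'\in-D$ and $x\in S$. If $s=0$, then $y+\varepsilon u\in C$. In either case $y+\varepsilon u\in\operatorname{cone}(F(S)-\bar y+C)$. Letting $\varepsilon\to0^+$ proves (4.2).

Let $c\in C\setminus\{0\}$. Since $-c\notin K(F(S))$, (4.2) gives $(\varphi,\psi)\in W$ with $\varphi(c)>0$. Every pair in $W$ satisfies $\varphi\ge\varphi(\bar y)$ on $F(S)$, so Lemma 3.1(i) gives $t:=\sup_W\varphi(c)\le\sigma(c)$. Applying (4.2) to $te-c$ gives the reverse inequality.

Finally, $\sup_W\varphi$ is a finite sublinear function on $Y_0$, so $\sigma$ is continuous on $C$. The relatively open sets $\{c\in C:\sigma(c)<\theta\varphi(c)\}$, for $(\varphi,\psi)\in W$, cover a compact base of $C$. A finite subcover gives (4.1). ∎

**Theorem 4.1.** *Assume (H1) and (H2), let $(\bar x,\bar y)$ be a Benson proper efficient element of* (CVP)*, and let $\lambda>\kappa_\infty(C)$. Then there is $(\varphi,\psi)\in W$ such that*
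$$\varphi(c)\le\sigma(c)\le\lambda\varphi(c),\qquad c\in C.$$
*In particular, $\varphi\in C^{+i}$ and $\bar y$ minimizes $\varphi$ over $F(S)$.*

*Proof.* Take $W_0$ from Lemma 4.1 with $\theta=\lambda/\kappa_\infty(C)$. Apply Lemma 3.2(ii) to the set of restrictions $\varphi|_{Y_0}$, where $(\varphi,\psi)\in\operatorname{conv}(W_0)$. ∎

**Remark 4.2.** For $Z=\{0\}$, Theorem 4.1 contains [9, Theorem 4.2]. The weaker factor $p$ can also be obtained from the Minkowski–Radon bound. For the orthant it follows by averaging $p$ functionals.

**Remark 4.3.** If $C$ is solid, the value $\lambda=\kappa_\infty(C)$ is allowed. Indeed, $Y=Y_0$, and each $z\in Z_0$ occurs in some $(y,z)\in Q$. This gives $\psi(z)\ge-\varphi(y)$ on $W$, and the same applies to $-z$. Hence the restrictions of the elements of $W$ to $Y\times Z_0$ form a pointwise bounded and pointwise closed set. This set is compact, so $W$ can replace $\operatorname{conv}(W_0)$, with $\theta=1$.

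All our lower bounds come from one family of linear problems.

**Example 4.1.** Let $Z$ be finite dimensional. Take finitely many pairs $(\varphi_j,\psi_j)\in C^+\times D^+$ with $\varphi_j(e)=1$ and $\sum_j\varphi_j\in C^{+i}$. Put $X=Y\times Z$ and
$$A=\{(y,z):\varphi_j(y)+\psi_j(z)\ge0\text{ for all }j\},\qquad F(y,z)=\{y\},\qquad G(y,z)=\{z\}.$$
Let $\bar x=0$ and $\bar y=0$. The set $A$ is a solid convex cone and $G(A)=Z$, so (H1) and (H2) hold with $Z_0=Z$. Moreover, $K(F(S))=F(S)=\{y:\varphi_j(y)\ge0\text{ for all }j\}$. Hence
$$\sigma(c)=\max_j\varphi_j(c),$$
and $(\bar x,\bar y)$ is a Benson proper efficient element.

**Remark 4.4.** Let $n<\infty$ and $\lambda<\kappa_n(C)$. There are $c_0,\dots,c_n\in C$ and $\varphi_0,\dots,\varphi_n\in C^{+i}$ such that
$$e:=\sum_ic_i\in\operatorname{icr}(C),\qquad\varphi_i(e)=1,\qquad\sum_i\varphi_i(c_i)>\lambda.\tag{4.3}$$
To find the $\varphi_i$, take maximizers in (2.1) and mix in a small multiple of a strictly positive functional. With these data and $Z=\{0\}$, Example 4.1 has $\sum_i\sigma(c_i)>\lambda$. No functional with $\varphi(e)=1$ can then satisfy $\sigma\le\lambda\varphi$. Thus the constant $\kappa_\infty(C)$ in Theorem 4.1 is optimal for every $C$, in the worst case over problems and reference directions.

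## 5 Lagrange multiplier rules

Let $L^+(Z,Y)$ be the set of linear operators $T:Z\to Y$ with $T(D)\subset C$. For such $T$, put $L(x,T)=F(x)+T(G(x))$ and consider
$$(\mathrm{UVP})_T\qquad\operatorname{Min}L(x,T)\quad\text{s.t. }x\in A.$$
Write $\sigma_T=\sigma_{L(A,T)}$. Since $F(S)\subset L(A,T)+C$, we always have
$$K(F(S))\subset K(L(A,T)),\qquad\sigma_T\le\sigma.\tag{5.1}$$

**Definition 5.1.** An operator $T\in L^+(Z,Y)$ is a *$\lambda$-multiplier* at $(\bar x,\bar y)$ if $\sigma(c)\le\lambda\sigma_T(c)$ for all $c\in C$.

**Lemma 5.1.** *Assume (H1) and (H2), let $(\bar x,\bar y)$ be a Benson proper efficient element of* (CVP)*, and let $T\in L^+(Z,Y)$.*

*(i) If $T$ is a $\lambda$-multiplier, then $T$ vanishes on $G(\bar x)\cap(-D)$, and $(\bar x,\bar y)$ is a Benson proper efficient element of $(\mathrm{UVP})_T$.*

*(ii) Suppose that for each $c\in C$ there is $(\varphi,\psi)\in W$ with $\varphi\circ T=\psi$ on $Z_0$ and $\sigma(c)\le\lambda\varphi(c)$. Then $T$ is a $\lambda$-multiplier.*

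*Proof.* (i) By Lemma 4.1, $\sigma_T>0$ on $C\setminus\{0\}$. Let $z\in G(\bar x)\cap(-D)$ and put $c=-Tz\in C$. Then $\bar y-c\in L(\bar x,T)$, so $\sigma_T(c)=0$ and $c=0$. Thus $\bar y\in L(\bar x,T)$, and Lemma 3.1(ii) applies.

(ii) Each such $\varphi$ satisfies $\varphi\ge\varphi(\bar y)$ on $L(A,T)$. Lemma 3.1(i) gives $\varphi(c)\le\sigma_T(c)$. ∎

**Example 5.1.** Let $C=\mathbb R^2_+$, $e=(1,1)$ and $D=\mathbb R_+$. Minimize $(y_1,y_2)$ over $A=\{(y,z):y_1\ge0,\ y_2+z\ge0\}$ subject to $z\le0$. At the origin, $\sigma(e_1)=\sigma(e_2)=1$. For $0<\delta<1$ and $Tz=\delta ze$,
$$L(A,T)=\{y:(1-\delta)y_1+\delta y_2\ge0\}.$$
Every one of these operators satisfies the conclusion of [9, Theorem 5.1]. However, $\sigma_T(e_2)=\delta$ can be arbitrarily small. The choice $\delta=1/2$ gives a $2$-multiplier.

**Theorem 5.1.** *Assume (H1) and (H2), and put $n=\dim Z_0$. Let $\lambda>\kappa_n(C)$; if $C$ is solid, $\lambda=\kappa_n(C)$ is also allowed. Then $(\bar x,\bar y)$ is a Benson proper efficient element of* (CVP) *if and only if there is $\psi_0\in D^+$ such that the operator $T=\psi_0(\cdot)e$ has the following properties:*

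*(i) $T$ vanishes on $G(\bar x)\cap(-D)$;*

*(ii) $(\bar x,\bar y)$ is a Benson proper efficient element of $(\mathrm{UVP})_T$;*

*(iii) $\sigma_T(c)\le\sigma(c)\le\lambda\sigma_T(c)$ for all $c\in C$.*

*Proof.* Sufficiency follows from (ii) and (5.1). For necessity, it is enough to verify the condition in Lemma 5.1(ii).

If $n=\infty$, take the pair $(\varphi,\psi_0)$ given by Theorem 4.1 and Remark 4.3. Since $\varphi(e)=1$, we have $\varphi\circ T=\psi_0$, and this pair serves for every $c$.

Let $n<\infty$ and $\lambda>\kappa_n(C)$. Take $W_0$ from Lemma 4.1 with $\theta=\lambda/\kappa_n(C)$. Apply Lemma 3.2(i) with $E=Z_0^*$ and
$$\Omega=\{(\varphi|_{Y_0},\psi|_{Z_0}):(\varphi,\psi)\in\operatorname{conv}(W_0)\}.$$
The resulting $\xi$ is the restriction of some $\psi_0\in D^+$. For each $c\in C$ there is $(\varphi,\psi)\in W$ with $\psi|_{Z_0}=\xi$ and $\sigma(c)\le\lambda\varphi(c)$. For this pair, $\varphi\circ T=\psi_0=\psi$ on $Z_0$, as required.

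If $C$ is solid and $\lambda=\kappa_n(C)$, use $W$ in place of $\operatorname{conv}(W_0)$, as in Remark 4.3. ∎

**Remark 5.1.** By Lemma 2.1 and Remark 4.1, the hypotheses of [9, Theorem 5.1] imply ours. Properties (i) and (ii) give its conclusion, and (iii) is the additional estimate.

To test arbitrary operators, we bound $\sigma_T$ in the model problem.

**Lemma 5.2.** *In Example 4.1, let $T\in L^+(Z,Y)$ and*
$$\Delta_T=\Big\{a=(a_j):\ a_j\ge0,\ \sum_ja_j=1,\ \sum_ja_j\psi_j=\sum_ja_j\,\varphi_j\circ T\Big\}.$$
*Then $\sigma_T(c)\le\max_{a\in\Delta_T}\sum_ja_j\varphi_j(c)$ for all $c\in C$, where the maximum over the empty set is $0$.*

*Proof.* Let $t$ be this maximum. We have $te-c\in L(A,T)$ if and only if some $z\in Z$ satisfies
$$(\psi_j-\varphi_j\circ T)(z)\ge\varphi_j(c)-t\quad\text{for all }j.$$
By the theorem of the alternative for linear inequalities [20, Theorem 22.1], such $z$ exists if and only if $\sum_ja_j(\varphi_j(c)-t)\le0$ for every $a\in\Delta_T$. This holds by the choice of $t$. ∎

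**Theorem 5.2.** *Let $1\le n<\infty$, $Z=\mathbb R^n$, $D=\mathbb R^n_+$ and $0<\lambda<\kappa_n(C)$. There are $e\in\operatorname{icr}(C)$ and a linear problem satisfying (H1) and (H2) with a Benson proper efficient element at which no $T\in L^+(Z,Y)$ is a $\lambda$-multiplier.*

*Proof.* Choose $c_i$, $\varphi_i$ and $e$ as in (4.3). In Example 4.1 take $\psi_0=0$, and let $\psi_1,\dots,\psi_n$ be the coordinate functionals. Let $T\in L^+(Z,Y)$, and let $v_i\in C$ be the image of the $i$th unit vector. The equations defining $\Delta_T$ in the unit simplex are
$$a_i=\sum_{j=0}^na_j\varphi_j(v_i),\qquad i=1,\dots,n.$$
Every $\varphi_j$ is strictly positive. Hence, for $i\ge1$, the coordinate $a_i$ vanishes identically on $\Delta_T$ if $v_i=0$, and vanishes nowhere on $\Delta_T$ if $v_i\ne0$.

Suppose that $\Delta_T$ contains two points. The line through them meets the unit simplex in a segment contained in $\Delta_T$. At each endpoint, some coordinate that is nonconstant on the line must vanish. By the preceding paragraph, this coordinate can only be $a_0$. But a nonconstant affine function cannot vanish at both endpoints.

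Thus $\Delta_T$ has at most one point. By Lemma 5.2, $\sigma_T\le\varphi$ on $C$ for some $\varphi\in C^+$ with $\varphi(e)=1$. Therefore
$$\sum_i\sigma_T(c_i)\le1,\qquad\sum_i\sigma(c_i)\ge\sum_i\varphi_i(c_i)>\lambda,$$
and $T$ is not a $\lambda$-multiplier. ∎

**Corollary 5.1.** *Let $Y=\mathbb R^p$ and $C=\mathbb R^p_+$. Assume (H1) and (H2), and let $(\bar x,\bar y)$ be a Benson proper efficient element of* (CVP) *with Geoffrion constants $M_j$. There is $T\in L^+(Z,Y)$ such that $\bar y\in L(\bar x,T)$ and the Geoffrion constants $M_j^T$ of the Lagrangian satisfy*
$$1+M_j^T\le\min\{n+1,p\}\,(1+M_j),\qquad j=1,\dots,p.$$
*For $n$ inequality constraints, the factor cannot be lowered.*

*Proof.* The estimate follows from Theorem 5.1, Proposition 3.1 and Example 3.1. For sharpness, repeat the proof of Theorem 5.2 with $e=(1,\dots,1)$. Let $\min\{n+1,p\}$ of the $c_i$ be distinct unit vectors, and let the others be zero. The final estimate there needs only $e-\sum_ic_i\in C$. ∎

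## 6 Multipliers of higher rank

Suppose now that $m=\dim\operatorname{span}(D)$ is finite. The directions complementary to $\operatorname{span}(D)$ represent equality constraints, and positivity does not restrict $T$ on them. This freedom leads to a smaller loss when $m$ is small compared with $p$.

**Theorem 6.1.** *Assume (H1) and (H2), let $m<\infty$, and let $(\bar x,\bar y)$ be a Benson proper efficient element of* (CVP)*. Then there is a $\lambda$-multiplier $T:Z\to Y_0$ with*
$$\lambda=\min\Big\{2\sqrt{(m+1)p},\ 4\sqrt{(m+1)(n+1)}\Big\}.$$
*This operator has properties (i)–(iii) of Theorem 5.1.*

*Proof.* Fix $\theta>1$ with $\theta\sqrt{p/(p+1)}<1$, and take $W_0$ from Lemma 4.1. Let $P$ be the convex cone generated by $W_0$. An element $(\varphi,\psi)\in P$ with $\varphi(e)=1$ belongs to $W$. Let $r\le p$ be the dimension of the span of the restrictions $\varphi|_{Y_0}$, for $(\varphi,\psi)\in W_0$. We treat two settings together.

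(I) Put $k=r$, $s=2$, $Y_1=Y_0$ and $\rho(\varphi,\psi)=\varphi|_{Y_0}$.

(II) If $r>n+1$, put $k=n+1$ and $s=4$. Choose a $k$-dimensional subspace $Y_1\subset Y_0$ that contains $e$ and on which no nonzero vector is annihilated by all first components of $W_0$. Put $\rho(\varphi,\psi)=(\varphi|_{Y_1},\psi|_{Z_0})$.

In each setting we construct a multiplier with factor $\lambda_0=s\sqrt{(m+1)k}$. This suffices. Setting (I) gives the first bound, and it also gives the second when $r\le n+1$. Setting (II) gives the second bound when $r>n+1$.

In both settings, the first components of $W_0$, restricted to $Y_1$, span a space of dimension $k\le p$. The dimension $d$ of $\operatorname{span}\rho(W_0)$ equals $k$ in (I) and is at most $2k-1$ in (II). Consequently,
$$\frac d{sk-d+1}\le\frac k{k+1}\le\frac p{p+1}.$$

*Step 1: choice of $k$ pairs.* Apply Lemma 2.4 with $N=sk$. It gives $w_{jl}\in W_0$, for $1\le j\le k$ and $1\le l\le s$, such that each $w\in W_0$ satisfies
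$$\rho(w)=\sum_{j,l}\alpha_{jl}(w)\rho(w_{jl}),\qquad\sum_{j,l}\alpha_{jl}(w)^2\le\frac p{p+1}.$$
Choose $v_1,\dots,v_k\in W_0$ whose first components are linearly independent on $Y_1$. For $0<t<1$ put
$$g_j=(\varphi_j,\psi_j)=\frac{1-t}s\sum_{l=1}^sw_{jl}+tv_j\in W.$$
The determinant of the $\varphi_j|_{Y_1}$, in a basis of the above $k$-dimensional space, is a polynomial in $t$ that is nonzero at $t=1$. We can therefore fix a small $t>0$ such that the $\varphi_j|_{Y_1}$ are linearly independent and $\theta\sqrt{p/(p+1)}\le1-t$.

For $w\in W_0$ define $b(w)\in\mathbb R^k_+$ by $b_j(w)=\frac s{1-t}\max_l|\alpha_{jl}(w)|$. Then
$$\sum_jb_j(w)^2\le s^2/\theta^2.\tag{6.1}$$
If $b\ge b(w)$ coordinatewise, then $\sum_jb_jg_j-\sum_{j,l}\alpha_{jl}(w)w_{jl}\in P$. Hence
$$b\ge b(w)\quad\Longrightarrow\quad\rho\Big(\sum_jb_jg_j\Big)\in\rho(w+P).\tag{6.2}$$

*Step 2: the inequality constraints.* Put $\mu=\lambda_0/\theta$, and let $\Delta$ be the unit simplex in $\mathbb R^k$. Consider the convex sets
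$$E_w=\Big\{\sum_ja_j\psi_j|_{\operatorname{span}(D)}:\ a\in\Delta,\ \mu a\ge b(w)\Big\},\qquad w\in W_0.$$
They lie in a space of dimension $m$. Given $m+1$ elements of $W_0$, let $b$ be the coordinatewise maximum of their vectors $b(w)$. By (6.1) and the Cauchy–Schwarz inequality,
$$\sum_jb_j\le\sqrt k\,\Big(\sum_jb_j^2\Big)^{1/2}\le\frac{s\sqrt{(m+1)k}}\theta=\mu.$$
So some $a\in\Delta$ satisfies $\mu a\ge b$, and the corresponding $m+1$ sets intersect. By Lemma 2.3, all the sets $E_w$ contain a common functional $\xi$. It is nonnegative on $D$.

*Step 3: the operator.* Write $Z=\operatorname{span}(D)\oplus Z_1$. Put $Tz=\xi(z)e$ on $\operatorname{span}(D)$. On $Z_1$, choose $T$ linear with values in $Y_1$ and with
$$\varphi_j(Tz)=\psi_j(z),\qquad j=1,\dots,k.$$
This is possible because the $\varphi_j|_{Y_1}$ are linearly independent. Then $T\in L^+(Z,Y)$ and $T(Z)\subset Y_1$.

Let $c\in C$. By (4.1), some $w=(\varphi,\psi)\in W_0$ satisfies $\sigma(c)\le\theta\varphi(c)$. Choose $a\in\Delta$ witnessing $\xi\in E_w$, and put $(\varphi',\psi')=\sum_ja_jg_j\in W$. Then $\varphi'\circ T=\psi'$ on both summands of $Z$.

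By (6.2), there is $w'\in P$ such that $(\varphi'',\psi'')=(w+w')/\mu$ has the same image under $\rho$ as $(\varphi',\psi')$. Since $e\in Y_1$, we have $\varphi''(e)=1$, and so $(\varphi'',\psi'')\in W$. Moreover,
$$\varphi''(c)\ge\varphi(c)/\mu\ge\sigma(c)/\lambda_0.$$

In (I), $\varphi'(c)=\varphi''(c)$, so $(\varphi',\psi')$ meets the condition of Lemma 5.1(ii). In (II), $\varphi''=\varphi'$ on $T(Z)$ and $\psi''=\psi'$ on $Z_0$, so $(\varphi'',\psi'')$ meets it. Thus $T$ is a $\lambda_0$-multiplier. Lemma 5.1(i) and (5.1) give the last assertion. ∎

The following lower bounds use the fact that the trace of a stochastic matrix is at most its rank. Indeed, all its eigenvalues have modulus at most one. The set system in (ii) is the polynomial design used in [22].

**Theorem 6.2.** *Let $Y=\mathbb R^p$, $C=\mathbb R^p_+$ and $e=(1,\dots,1)$. For each of the following assertions there is a linear problem with $D=\{0\}$, satisfying (H1) and (H2), with a Benson proper efficient element at which it holds.*

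*(i) Every $\lambda$-multiplier has rank at least $p/\lambda$.*

*(ii) If $p=q^2$ for a prime power $q\ge3$, every $\lambda$-multiplier has $\lambda\ge\sqrt p/3$.*

*Proof.* We use Example 4.1 with $N$ pairs, $Z=\mathbb R^N$, and the coordinate functionals as the $\psi_j$. An element $a\in\Delta_T$, viewed in $Z^*$, equals $(\sum_ja_j\varphi_j)\circ T$. Hence
$$\dim\operatorname{span}(\Delta_T)\le\operatorname{rank}T\le p.\tag{6.3}$$

(i) Let $N=p$, and let the $\varphi_j$ be the coordinate functionals. Then $\sigma(e_j)=1$. If $T$ is a $\lambda$-multiplier, Lemma 5.2 gives $a^j\in\Delta_T$ with $a^j_j\ge1/\lambda$. The stochastic matrix with rows $a^j$ has trace at least $p/\lambda$, and (6.3) proves (i).

(ii) Index the coordinates of $Y$ by $\mathbb F_q^2$. For each of the $N=q^3$ polynomials $f$ of degree at most two over $\mathbb F_q$, let $c_f\in C$ be the indicator vector of its graph. Put
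$$\varphi_f(y)=\frac1q\sum_{x\in\mathbb F_q}y_{(x,f(x))}.$$
Then $\varphi_f(e)=\varphi_f(c_f)=1$ and $\sum_f\varphi_f\in C^{+i}$. Distinct polynomials agree at no more than two points, so $\varphi_g(c_f)\le2/q$ for $g\ne f$.

Let $T$ be a $\lambda$-multiplier. Since $\sigma(c_f)=1$, Lemma 5.2 gives $a^f\in\Delta_T$ with
$$\frac1\lambda\le\sum_ga^f_g\varphi_g(c_f)\le a^f_f+\frac2q.$$
By (6.3), the stochastic matrix with rows $a^f$ has trace at most $q^2$. Summing over $f$ gives $q^3/\lambda\le3q^2$, that is, $\lambda\ge q/3$. ∎

**Remark 6.1.** The same bounds hold with a nontrivial constraint cone. Append inequality coordinates on which all the $\psi_j$ vanish; this only adds equations to $\Delta_T$. Part (i) shows that multipliers of rank one cannot give the first bound of Theorem 6.1 when $4(m+1)<p$.

Let $\Lambda(p,m)$ be the infimum of all $\lambda$ such that a $\lambda$-multiplier exists at every Benson proper efficient element satisfying (H1) and (H2). Here the spaces, the problem and $e$ are arbitrary, subject to $\dim\operatorname{span}(C)\le p$ and $\dim\operatorname{span}(D)\le m$.

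**Corollary 6.1.** *For all integers $p\ge1$ and $m\ge0$,*
$$\max\Big\{\min\{m+1,p\},\frac{\sqrt p}6\Big\}\le\Lambda(p,m)\le\min\Big\{p,\,2\sqrt{(m+1)p}\Big\}.$$
*In particular, $\Lambda(p,m)=p$ for $m\ge p-1$, and $\Lambda(p,m)$ has exact order $\sqrt p$ for fixed $m$. As $p\to\infty$, we have $\Lambda(p,m)=o(p)$ if and only if $m=o(p)$.*

*Proof.* The upper bound follows from Theorems 5.1 and 6.1. By (5.1), $\Lambda(p,m)\ge1$, and Theorem 5.2 for the orthant gives $\Lambda(p,m)\ge\min\{m+1,p\}$. The bound $\sqrt p/6$ is trivial for $p<36$. Otherwise, apply Theorem 6.2(ii) in dimension $q^2$, where $q$ is a power of two with $\sqrt p/2<q\le\sqrt p$. ∎

## 7 Benson proper saddle points and duality

Put $L(\bar x,L^+)=\bigcup_{T\in L^+(Z,Y)}L(\bar x,T)$. Following [9], $(\bar x,T)$ is a *Benson proper saddle point* if
$$L(\bar x,T)\cap\operatorname{PMin}(L(A,T),C)\cap\operatorname{PMax}(L(\bar x,L^+),C)\ne\emptyset.$$
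The dual problem (VD) asks for the maximal elements, with respect to $C$, of the set $\bigcup_{T\in L^+(Z,Y)}\operatorname{PMin}(L(A,T),C)$.

**Theorem 7.1.** *Assume (H1) and (H2), and let $(\bar x,\bar y)$ be a Benson proper efficient element of* (CVP)*. Let $T$ be a $\lambda$-multiplier given by Theorem 5.1 or Theorem 6.1.*

*(i) The point $\bar y\in\operatorname{PMin}(L(A,T),C)$ solves* (VD)*.*

*(ii) If $G(\bar x)\subset-D$ and $\bar y\in\operatorname{PMax}(F(\bar x),C)$, then $(\bar x,T)$ is a Benson proper saddle point.*

*Proof.* By Lemma 5.1(i), $\bar y\in L(\bar x,T)\cap\operatorname{PMin}(L(A,T),C)$.

(i) Suppose that $y\in\operatorname{PMin}(L(A,T'),C)$ and $y-\bar y\in C\setminus\{0\}$ for some $T'\in L^+(Z,Y)$. Take $z\in G(\bar x)\cap(-D)$. Then $\bar y+T'z\in L(A,T')$. Since $C$ is pointed, $\bar y+T'z-y$ is a nonzero element of $-C$. This contradicts the proper minimality of $y$.

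(ii) The inclusion $G(\bar x)\subset-D$ gives $L(\bar x,L^+)-C\subset F(\bar x)-C$. Hence $\bar y\in\operatorname{PMax}(L(\bar x,L^+),C)$. ∎

**Remark 7.1.** The arguments just given are standard [4, 9]. They show that, under (H1) and (H2), the saddle point and strong duality conclusions of [9, Theorems 6.3 and 7.3] are realized by an operator that also obeys the trade-off estimate.

## 8 Conclusions

For finite-dimensional, pointed, v-closed ordering cones and under (H1) and (H2), we have turned the multiplier rule of [9] into a two-sided comparison of trade-offs. For $n$ inequality constraints, the optimal worst-case factor is exactly $\kappa_n(C)$, and higher rank does not improve it. With a fixed number of inequalities and arbitrarily many equalities, higher rank reduces the worst-case order from $p$ to $\sqrt p$.

We have not determined the order of $\Lambda(p,m)$ when both $m$ and $p/m$ tend to infinity. Nor do we know whether the dependence on $n$ in Theorem 6.1 is optimal.
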